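\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cell}{\textup{\textsf{Cell}}}
\newcommand{\funnel}{\textup{\textsf{Funnel}}}
\newcommand{\backbone}{\textup{\textsf{Backbone}}}
\newcommand{\FER}{\mathrm{FER}}

\title{On the Hardness of Estimating the Error-Floor\\ of Parallel Bit-Flipping Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that computing the slope of the error-floor of a regular LDPC code under parallel bit-flipping, with no limit on the number of iterations, is PSPACE-complete. Under randomized reductions, it is PSPACE-hard even to tell a constant slope from a slope above $n^{1-\epsilon}$, where $n$ is the code length. With $C\log n$ iterations, for a suitable constant $C$, the slope is W[1]-hard to approximate within any computable function of itself. We also construct codes of constant slope whose stopping sets and Zyablov--Pinsker trapping sets all have linear size. These results hold for every sufficiently large constant column weight, every larger constant row weight, and every fixed lower bound on the girth.
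\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes are decoded by iterative algorithms that work on the Tanner graph of the code. The simplest such algorithm for the Binary Symmetric Channel (BSC) is parallel bit-flipping~\cite{gallager}. In each iteration, it flips every bit most of whose checks are unsatisfied. On suitable graphs it corrects a linear number of errors~\cite{zp,ss}. On others it fails on a few errors, and these failures produce an \emph{error-floor}. As the crossover probability $p$ tends to zero, the frame error rate behaves like $p^{\kappa}$, where $\kappa$ is the least weight of an uncorrected pattern. We call $\kappa$ the \emph{slope}.

Error-floors are often too low to simulate, so they are estimated by listing small stopping and trapping sets~\cite{richardson}. Finding a smallest stopping set is NP-hard~\cite{ks}. McGregor and Milenkovic~\cite{mm} gave inapproximability results for stopping sets and several kinds of trapping sets. Taking $\kappa$ to be the size of a smallest such set, they concluded that error-floors cannot be estimated in polynomial time unless $\mathrm{P}=\mathrm{NP}$. They also observed that some of these searches are fixed-parameter tractable (FPT) for LDPC codes. Later work established hardness for leafless elementary trapping sets and absorbing sets~\cite{db}, and for the minimum distance of regular LDPC codes~\cite{jia}. The minimum distance of general linear codes is now known to be NP-hard to approximate within $n^{1-\epsilon}$~\cite{hs}.

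All of these results concern configurations that can be recognized in polynomial time, so the problems lie in NP. The slope, however, is defined by the dynamics of the decoder. Sometimes the two views agree. For the Gallager A decoder with column weight three and girth $g\ge10$, the slope is exactly $g/2$~\cite{cv,cnvm}. But hard-decision decoders can also fail by oscillating or by wandering~\cite{xb}. We ask how far the hardness of error-floor estimation extends when the slope itself is the object of study.

We give three answers, for parallel bit-flipping on regular codes of large constant column weight and arbitrarily large fixed girth.

First, the slope can be constant although every stopping set, Zyablov--Pinsker (ZP) trapping set and majority trapping set has linear size (Theorem~\ref{thm:example}). So a complete list of the small trapping sets can miss the error-floor altogether.

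Second, with unlimited iterations, deciding whether the slope is at most a certain constant is PSPACE-complete. Under randomized reductions this persists with a gap of $n^{1-\epsilon}$ (Theorem~\ref{thm:pspace}). The problem lies in PSPACE and the slope never exceeds $n$, so neither the complexity class nor the exponent can be improved. We know of no earlier hardness result beyond NP for the slope of a hard-decision decoder.

Third, the slope is FPT with $o(\log n)$ iterations. With $C\log n$ iterations it has no FPT approximation of any computable ratio, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Section~\ref{sec:fpt}).

The proofs make the decoder simulate a Boolean network. Several ingredients are classical: bits carried by bundles of wires~\cite{vn}, the expansion argument of~\cite{ss}, edge switching to preserve girth~\cite{es}, and two-rail logic~\cite{gold}. The closest result we know is the PSPACE-completeness of majority automata under block-sequential updates~\cite{gmst}. Under parallel updates, those automata reach orbits of period at most two~\cite{go}, so checks of degree above two must do the work here. The main difficulty is to amplify a constant number of errors without creating a small trapping set. We resolve it with a gadget that amplifies a signal, but forgets \emph{any} state once its input is off.

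Section~\ref{sec:def} defines the problems, and Section~\ref{sec:hard} lists the problems from which we reduce. Section~\ref{sec:sim} contains the simulation. Sections~\ref{sec:floor} and~\ref{sec:fpt} apply it to error-floor estimation and to fixed-parameter tractability. Section~\ref{sec:conc} discusses what remains open.

\section{Definitions and Problem Formulation}\label{sec:def}

Let $G=(L\cup R,E)$ be a Tanner graph with $n$ variable nodes $L$ and check nodes $R$, and let $\Gamma(S)$ denote the neighborhood of $S$. Throughout, we fix integers
\[
\ell\ge\ell_0,\qquad r>\ell,\qquad g\ge6,
\]
where $\ell_0$ is an absolute constant determined in Section~\ref{sec:cell}. We call $G$ \emph{admissible} if its variables have degree $\ell$, its checks have degree $r$, and its girth is at least $g$. The code then has rate at least $1-\ell/r$. Implied constants may depend on $\ell$, $r$ and $g$.

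By symmetry we assume that the zero codeword was sent, so the state of the decoder is an error pattern $x\in\mathbb{F}_2^L$. The \emph{vote} of a check for a neighbor $v$ is the sum modulo two of $x_u$ over its other neighbors $u$. The check is unsatisfied exactly when this vote differs from $x_v$. One iteration of parallel bit-flipping maps $x$ to $\Phi(x)$, where $\Phi(x)_v$ is the majority of the $\ell$ votes for $v$. A tie leaves $x_v$ unchanged. Note that $\Phi(0)=0$.

\begin{definition}[Slope]
The slope $\kappa_T(G)$ is the least weight of a pattern $x$ with $\Phi^T(x)\ne0$. The slope $\kappa_\infty(G)$ is the least weight of a pattern $x$ with $\Phi^t(x)\neq0$ for all $t$.
\end{definition}

Thus $\kappa_T\le\kappa_{T+1}\le\kappa_\infty$. For a fixed code, the frame error rate with $T\le\infty$ iterations satisfies $\FER_T(p)=\Theta(p^{\kappa_T})$ as $p\to0$.

We recall the configurations studied in~\cite{mm}. Call a check in $\Gamma(S)$ odd or even according to its number of neighbors in $S$. A nonempty set $S\subseteq L$ is
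\begin{itemize}
\item a \emph{stopping set} if no check has exactly one neighbor in $S$;
\item an \emph{$(a,b)$-trapping set} if $|S|=a$ and $b$ checks are odd;
\item a \emph{ZP-trapping set} if each of its variables has at most $\ell/2$ odd checks;
\item a \emph{majority trapping set} if most checks in $\Gamma(S)$ are even, and the same holds for $L\setminus S$.
\end{itemize}
The third condition is equivalent to $1_S\le\Phi(1_S)$ coordinatewise.

\begin{definition}[Clean Graphs]
The graph $G$ is \emph{$s$-clean} if, for every nonempty $S\subseteq L$ with $|S|\le s$, at least $0.4\ell|S|$ checks have exactly one neighbor in $S$, and $S$ is not a ZP-trapping set.
\end{definition}

In an $s$-clean graph, no set of size $a\le s$ is a stopping set, the support of a codeword, or an $(a,b)$-trapping set with $b<0.4\ell a$. Nor is it a majority trapping set, since it has at most $0.3\ell a$ even checks.

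\paragraph{Complexity Theory:} PSPACE is the class of problems solvable in polynomial space. It contains NP and is closed under complement. A problem with parameter $k$ is FPT if it is solvable in time $f(k)n^{O(1)}$ for some function $f$. A W[1]-hard problem is not FPT unless $\mathrm{FPT}=\mathrm{W}[1]$.

\paragraph{Our Results:} We study the following problems on admissible graphs.
\begin{enumerate}
\item \textsc{Slope}: Given $G$ and $k$, decide whether $\kappa_\infty(G)\le k$.
\item \textsc{Slope}$_T$: Given $G$ and $k$, decide whether $\kappa_{T(n)}(G)\le k$.
\end{enumerate}
Our hard instances are clean whatever the answer is. An oracle that lists their small trapping sets would therefore be of no help.

\section{A Class of Hard Problems}\label{sec:hard}

We reduce from two known problems.

\begin{enumerate}
\item \textbf{The Iterated Circuit Problem, \textsc{Iterate}:} Given a word $y_0\in\{0,1\}^s$ and a NAND circuit computing $f:\{0,1\}^s\to\{0,1\}^s$ and $\eta:\{0,1\}^s\to\{0,1\}$, decide whether $\eta(f^t(y_0))=1$ for all $t\ge0$.

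This problem is PSPACE-hard. Let $f$ be the transition map of a polynomial-space machine that always halts and then stays put, and let $\eta$ vanish exactly on rejecting configurations.

\item \textbf{The Parameterized Set Cover Problem, \textsc{GapSetCov}:} Given a set system and a parameter $k$, distinguish systems with a cover by at most $k$ sets from systems with no cover by at most $F(k)$ sets.

For every computable function $F$, this problem is W[1]-hard~\cite{klm,lin}.
\end{enumerate}

\section{Simulation Results for Sparse Codes}\label{sec:sim}

A \emph{network} is a directed graph, with loops allowed, in which every out-degree is at most two. Each node is an \emph{input} with no predecessor, an \emph{AND node} with two predecessors, or an \emph{XOR node} with one, two or three predecessors. There is at least one input. The nodes hold bits and are updated simultaneously. For a set $J$ of inputs we consider two trajectories, both starting with ones exactly on $J$.
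\begin{itemize}
\item In the \emph{run} of $J$, the inputs are zero after time $0$, and every other node applies its operation to its predecessors.
\item In the \emph{$\tau$-envelope} of $J$, the inputs in $J$ stay at one through time $\tau$ and are zero afterwards. The other inputs are always zero, and XOR nodes apply OR instead of XOR.
\end{itemize}
The decoder will be able to follow any run. Conversely, whatever it does on a light pattern will be bounded by an envelope.

\begin{theorem}\label{thm:sim}
There are an integer $c$ and a number $\delta>0$, depending only on $\ell,r,g$, with the following property. Take a network with $\nu$ nodes, let $W=2^hc$ with $h\ge1$, and put $\lambda=\lceil\log_2W\rceil+1$. Then there is an admissible graph $G$ with $\nu W\le n=O(\nu W)$ such that:
\begin{enumerate}
\item[(i)] $G$ is $\delta W$-clean.
\item[(ii)] If the run of $J$ never becomes all-zero, then $\kappa_\infty(G)\le c|J|$.
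\item[(iii)] For every pattern $x$ of weight $K\le\delta W$ there is a set $J$ of at most $3K$ inputs such that, if the $2\lambda$-envelope of $J$ is all-zero at a time $t>2\lambda$, then $\Phi^{t+\lambda}(x)=0$.
\end{enumerate}
Such a graph can be constructed deterministically in time $2^{O(W\log W)}\nu^{O(1)}$, or with success probability at least $0.9$ in time $(\nu W)^{O(1)}$.
\end{theorem}

We build $G$ from three gadgets, called the \cell, the \funnel{} and the \backbone.

\subsection{Lifts, Expansion and Girth}

A random \emph{$M$-lift} of a multigraph replaces each node by $M$ copies, and each edge by an independent uniform perfect matching between the copies of its ends. Fix a connected loopless multigraph of minimum degree at least three. The numbers of cycles of lengths $2,\dots,g-1$ in its random $M$-lift converge jointly to independent Poisson variables~\cite{gjr}. Hence, for large $M$, the lift has girth at least $g$ with probability bounded away from zero.

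Put $\alpha(D)=2^{-405}D^{-3}$. A bipartite graph with variable degree $d$ is \emph{$s$-expanding} if $|\Gamma(A)|\ge0.995d|A|$ for every set $A$ of at most $s$ variables. In that case,
\begin{equation}\label{eq:shared}
\text{at most $0.01d|A|$ edges from $A$ end in checks that receive two or more edges from $A$.}
\end{equation}

\begin{lemma}\label{lem:lift}
Take a bipartite multigraph with at most $D$ variables, all of degree $d\ge800$, and with check degrees at most $D$. Its random $M$-lift is $\alpha(D)M$-expanding with probability $1-O(1/M)$.
\end{lemma}
\begin{proof}
Fix a set $A$ of $a\le\alpha(D)M$ variables, and let $y=2Da/M$. Reveal the edges at $A$ one at a time. Each edge ends in a uniform choice among at least $M/2$ copies of one base check, and at most $Da$ of these copies have been reached before. So it repeats a check with conditional probability at most $y$.

Since $y\le2^{-400}$ and $d\ge800$, the probability of more than $da/200$ repeats is at most $2^{da}y^{da/200}\le y^{2a}$. There are at most $(eDM/a)^a=(2eD^2/y)^a$ sets $A$ of size $a$. As $2eD^2y\le1/2$, the failure probability is at most
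\[
\sum_a(2eD^2y)^a\le\sum_{a\geq1}\frac{4eD^3a}{M}\,2^{1-a}=O(1/M).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spread}
Take an $s$-expanding graph with variable degree $d$, where $s\ge3$. Let $U$ be a set of variables and $F$ a set of checks, and put $b=|U|/4+25|F|/d$. Suppose that $|U|\le s/3$ and $b\le s/3$. Then at most $b$ variables $v$ have $d/20$ or more checks that lie in $F$ or are adjacent to $U\setminus\{v\}$.
\end{lemma}
\begin{proof}
Otherwise, let $A$ consist of $\lfloor b\rfloor+1$ such variables. Then $|A\cup U|\le s$. At most $|F|$ edges from $A$ end in checks of $F$ that receive only one edge from $A\cup U$. So \eqref{eq:shared} gives
\[
d|A|/20\le0.01d(|A|+|U|)+|F|.
\]
This rearranges to $|A|\le b$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:link}
Take a bipartite graph of girth at least $g$, a list of $N$ variables and a list of $N$ checks, with repetitions allowed. Suppose that the degree of each node plus its multiplicity in the lists is at most $r$. If $N\ge N_0(r,g)$, then in polynomial time we can match the two lists by $N$ new edges so that the girth remains at least $g$.
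\end{lemma}
\begin{proof}
We enlarge a partial matching one edge at a time. Let $u$ be an unmatched variable entry and $z$ an unmatched check entry. At most $B=B(r,g)$ entries of the lists lie within distance $g$ of $\{u,z\}$.

If some unmatched check entry is farther than $g$ from $u$, join it to $u$. Otherwise, at least $N-B$ edges have already been placed. For $N>2B$, one of them, say $u'z'$, has both ends farther than $g$ from $\{u,z\}$. Replace it by $uz'$ and $u'z$.

A cycle through one or both of these two edges contains either an old path from $\{u,z\}$ to $\{u',z'\}$, or an old path from $u'$ to $z'$ that avoids the edge $u'z'$. Such a path has length at least $g-1$, so the girth is preserved.
\end{proof}

\subsection{The \cell}\label{sec:cell}

Set
\[
q=401,\qquad \beta=\alpha(q)/3,\qquad m=\lfloor\ell/(3.5q)\rfloor,\qquad w=qm.
\]
Choose $\ell_0$ so large that $\ell\ge\ell_0$ implies $m\ge6400q/\beta^2$ and
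\begin{equation}\label{eq:margin}
1.75w\le\ell/2\le1.9w .
\end{equation}

Consider the multigraph with one variable and $2m$ checks, each joined to the variable by $q$ parallel edges. Split the checks into two groups of $m$. In an $M$-lift, the checks then form two \emph{halves}. Each half has $mM$ checks of degree $q$, and each variable has $w$ edges into each half.

A \emph{\cell{} of width $M$} is such a lift, of girth at least $g$, in which each half has two properties:
\begin{enumerate}
\item[(C1)] It is $3\beta M$-expanding.
\item[(C2)] For every $x\in\mathbb{F}_2^M$, fewer than $\beta M/2$ variables receive $0.6w$ or more votes for one from this half.
\end{enumerate}
Property (C2) is what lets a \cell{} forget an arbitrary state. It holds because $q$ is odd.

\begin{lemma}\label{lem:cell}
For large $M$, a random $M$-lift conditioned to have girth at least $g$ is a \cell{} with probability $1-O(1/M)$.
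\end{lemma}
\begin{proof}
The conditioning increases probabilities by at most a constant factor, so we may ignore it. Property (C1) follows from Lemma~\ref{lem:lift}.

For (C2), describe a half by independent uniform permutations $\pi_{ij}$ of $[M]$, with $i\in[m]$ and $j\in[q]$. The check $(i,z)$ is joined to $\pi_{i1}(z),\dots,\pi_{iq}(z)$. Fix $x$ and a set $A$ of $\lceil\beta M/2\rceil$ variables. Let $\chi_v=(-1)^{x_v}$, let $\mu$ be the mean of $\chi$, and put
\[
Y=\sum_{i\in[m]}\sum_{z\in[M]}\sum_{j\in[q]}1_A(\pi_{ij}(z))\prod_{j'\ne j}\chi_{\pi_{ij'}(z)} .
\]
This is the number of votes for zero minus the number of votes for one, summed over $A$. Since $q-1$ is even,
\[
\mathbb{E}Y=w|A|\mu^{q-1}\ge0 .
\]
If every variable in $A$ receives at least $0.6w$ votes for one, then $Y\le-0.2w|A|\le-0.1w\beta M$.

Swapping two values of one permutation affects two checks, and so changes $Y$ by at most $4q$. Revealing the $wM$ values of the permutations one at a time therefore gives a martingale with differences at most $4q$. By Azuma's inequality,
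\[
\Pr[Y\le-0.1w\beta M]\le\exp\left(-\frac{(0.1w\beta M)^2}{32q^2wM}\right)=\exp\left(-\frac{m\beta^2M}{3200q}\right)\le e^{-2M}.
\]
A union bound over at most $4^M$ pairs $(x,A)$ completes the proof.
\end{proof}

\subsection{The \funnel{} and the \backbone}

Put $\delta=\alpha(r)/3$, so that $\delta\le\beta$. Let $c$ be a multiple of $r$ that exceeds $1/\delta$ and $N_0(r,g)$. We also take $c$ large enough for the probabilistic estimates above to apply to all $M\ge c$. The graph $G$ is built in four steps.

\paragraph{Step 1: \funnel s.} Precede each input by a directed path of $h$ new nodes. This path, together with the input, is a \funnel, and its first node is the \emph{seed}. Give its nodes the widths $c,2c,\dots,2^hc=W$, in order. Regard them as XOR nodes, the seed having no predecessor. Give every other node the width $W$. For each node $i$, take a separate \cell{} of its width $W_i$, with variable set $V_i$.

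\paragraph{Step 2: Source edges.} Each half of each \cell{} has at most three \emph{sources}. For an XOR node, every predecessor is a source of both halves. For an AND node, one predecessor is the source of the first half, and the other is the source of the second.

For each source $j$ of a half of \cell{} $i$, use Lemma~\ref{lem:link} to join every check of that half to one variable of $V_j$, using each variable of $V_j$ exactly $mW_i/W_j$ times. We call these the \emph{outgoing} edges of $V_j$.

A node has either at most two successors of its own width, or one successor of twice its width. So each variable has at most $4m<0.01w$ outgoing edges.

\paragraph{Step 3: Private checks.} Attach new checks of degree one to each variable until its degree is $\ell$. By \eqref{eq:margin}, each variable gets at least $\ell-2.01w\ge0.42\ell$ such \emph{private} checks. The \emph{checks of \cell{} $i$} are the checks in its two halves together with the private checks of $V_i$.

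\paragraph{Step 4: The \backbone.} All checks so far have degree at most $q+3<r$. Let $N$ be the number of edges needed to raise all these degrees to $r$. Then $N$ is a multiple of $r$, because every width is. The private checks alone give $N\ge rW$. Write $N/r$ as a sum of integers $M\in[W,2W)$, all but at most one equal to $W$.

For each summand $M$, take an $M$-lift of the complete bipartite graph with $r$ variables and $\ell-1$ checks. Choose it to have girth at least $g$ and to be $\alpha(r)M$-expanding, which is possible by Lemma~\ref{lem:lift}. The \backbone{} is the disjoint union of these lifts. It has $N$ variables, all of degree $\ell-1$. Use Lemma~\ref{lem:link} to join each of them to one check of a \cell, so that all checks reach degree $r$.

\medskip
The resulting graph is admissible, and $\nu W\le n=O(\nu W)$.

The construction needs one \cell{} of each width $c,2c,\dots,W$ and at most two different lifts for the \backbone. All of them can be found and verified by exhaustive search in time $2^{O(W\log W)}$. Alternatively, we can sample each lift until its girth is at least $g$, giving up after polynomially many trials. The total failure probability is then $\sum_{j\ge0}O(1/(2^jc))=O(1/c)$, which is below $0.1$ for large $c$.

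\subsection{One Iteration of the Decoder}

For a pattern $x$, let $e(x)$ be its weight on the \backbone, and let $\rho_i(x)$ be its fraction of ones on $V_i$. We say that \cell{} $i$ is \emph{low} in $x$ if $\rho_i(x)\le\beta$.

\begin{lemma}\label{lem:step}
Let $x$ be any pattern, and let $x'=\Phi(x)$.
\begin{enumerate}
\item[(a)] If $e(x)\le\delta W$, then $e(x')\le e(x)/4$.
\item[(b)] If $e(x)\le\beta W_i$ and all sources of some half of \cell{} $i$ are low in $x$, then \cell{} $i$ is low in $x'$.
\item[(c)] If $e(x)=0$ and $\rho_i(x)\le\rho\le\beta$ for all $i$, then $\rho_i(x')\le\rho/2$ for all $i$.
\item[(d)] If $e(x)=0$ and $x$ is constant on each $V_i$, then the same is true of $x'$. The constants change by one step of the network extended by the \funnel s, in which the seeds become zero.
\item[(e)] If $x$ vanishes on a \funnel, and on all \backbone{} variables adjacent to the checks of its \cell s, then $x'$ vanishes on that \funnel.
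\end{enumerate}
\end{lemma}
\begin{proof}
(a) A \backbone{} variable that is one in $x'$ received at least $\ell/2-1\ge(\ell-1)/20$ votes for one from \backbone{} checks. Each of these checks is adjacent to another \backbone{} variable that is one in $x$. Apply Lemma~\ref{lem:spread} with $F=\emptyset$ to each lift in the \backbone.

(b) Let $F$ be the set of checks in the given half that have an edge from Step~2 or Step~4 to a variable equal to one. Each source accounts for at most $\beta mW_i$ of them, so
\[
|F|\le3\beta mW_i+e(x)\le4\beta mW_i .
\]
The checks of this half outside $F$ vote as they would in the isolated \cell. We discard three groups of variables of $V_i$.
\begin{itemize}
\item Those with at least $w/20$ checks in $F$. By Lemma~\ref{lem:spread} with $U=\emptyset$, there are at most $25|F|/w\le\beta W_i/4$.
\item Those that would receive at least $0.6w$ votes for one from this half in the isolated \cell. By (C2), there are fewer than $\beta W_i/2$.
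\item Those with at least $w/20$ private checks voting one. There are at most $20e(x)/w\le\beta W_i/4$.
\end{itemize}
A remaining variable receives fewer than $0.65w$ votes for one from this half, and fewer than $0.05w$ from its private checks. It receives at most $w$ from the other half, and fewer than $0.01w$ along its outgoing edges. The total is below $1.71w<\ell/2$, so the variable is zero in $x'$.

(c) The private checks all vote zero. So a variable of $V_i$ that is one in $x'$ received at least $1.75w-1.01w>w/20$ votes for one from the first half. Apply Lemma~\ref{lem:spread} to this half. Take $U$ to be the support of $x$ in $V_i$, and $F$ to be the set of checks with a source edge to a variable equal to one. Then $|U|\le\rho W_i$ and $|F|\le3\rho mW_i$. This gives $\rho_i(x')\le\rho/4+75\rho/q\le\rho/2$.

(d) By (a), $e(x')=0$. Fix a variable of $V_i$ and one of its $2w$ checks in the two halves. The other $q-1$ variables of that check from the isolated \cell{} are equal, and $q-1$ is even. So the vote is the XOR of the sources of that half. If both halves vote one, the variable receives at least $2w>\ell/2$ votes for one. Otherwise it receives fewer than $1.01w<\ell/2$. This is the rule for both AND nodes and XOR nodes.

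(e) Only the outgoing edges can carry votes for one, and each variable has fewer than $0.01w$ of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

\begin{proof}[Proof of (i)]
Let $S$ be nonempty with $|S|\le\delta W$, and let $S_B$ be its part in the \backbone. By \eqref{eq:shared}, at least $0.99(\ell-1)|S_B|$ \backbone{} checks have exactly one neighbor in $S$. The variables of $S\setminus S_B$ have at least $0.42\ell|S\setminus S_B|$ private checks, of which at most $|S_B|$ have a second neighbor in $S$. Together, this gives at least $0.4\ell|S|$ checks with exactly one neighbor in $S$.

Now suppose that $x=1_S$ satisfies $x\le\Phi(x)$. Lemma~\ref{lem:step}(a) gives $e(x)\le e(x)/4$, so $e(x)=0$. By (b), every seed is low in $\Phi(x)$, and hence in $x$. Applying (b) along each \funnel{} shows in the same way that all its \cell s are low in $x$. The other \cell s are low because $|S|\le\beta W$. Then (c) gives $\max_i\rho_i(x)\le\frac12\max_i\rho_i(x)$. So $x=0$, a contradiction.
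\end{proof}

\begin{proof}[Proof of (ii)]
Put errors on all variables of the seeds of the \funnel s of $J$. This pattern has weight $c|J|$. By Lemma~\ref{lem:step}(d), the ones advance by one \cell{} per iteration and reach the inputs at time $h$. At time $h+t$ the \cell s display step $t$ of the run of $J$, which is never all-zero.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $x^t=\Phi^t(x)$. By Lemma~\ref{lem:step}(a), $e(x^t)\le K/4^t$. So at most $4K/3$ \backbone{} variables are ever equal to one, and $e(x^t)=0$ for $t\ge\lambda$.

Put an input in $J$ if $x$ is nonzero on its \funnel, or if a check of one of the \cell s of its \funnel{} is adjacent to a \backbone{} variable that is ever equal to one. Each \backbone{} variable is adjacent to just one check of one \cell, so $|J|\le3K$. By (e), the \funnel s of the other inputs are zero at all times.

From time $\lambda$ on, the condition on $e$ in (b) holds for every \cell. So every seed is low from time $\lambda+1$ on, and the \cell{} that lies $j$ steps after it is low from time $\lambda+1+j$ on. Since $h+1\le\lambda$, all \cell s in all \funnel s are low from time $2\lambda$ on.

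We claim that if a node of the original network is zero at time $t$ in the $2\lambda$-envelope of $J$, then its \cell{} is low in $x^t$. For inputs, this has just been shown. The other nodes have width $W$, and we use induction on $t$.

At time $0$ their \cell s are low, because $K\le\beta W$. If such a node is zero at time $t+1$ in the envelope, then all sources of at least one of its halves are zero at time $t$. These sources are low in $x^t$ by induction. Also $e(x^t)\le\beta W$. So (b) proves the claim.

If the envelope is all-zero at a time $t>2\lambda$, then $e(x^t)=0$ and every \cell{} is low in $x^t$. By (a) and (c), after $\lambda$ more iterations every $\rho_i$ is below $1/W$, and is therefore zero.
\end{proof}

\section{Estimation of the Error-Floor}\label{sec:floor}

From now on, $c$ is the constant of Theorem~\ref{thm:sim}. We begin with a separation that needs no complexity assumption.

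\begin{theorem}\label{thm:example}
There are $\gamma>0$ and admissible graphs $G$ of arbitrarily large length $n$ that are $\gamma n$-clean and have $\kappa_\infty(G)\le c$.
\end{theorem}
\begin{proof}
Take the network with one input and one XOR node, whose predecessors are the input and itself. We call this XOR node a \emph{latch}. In the run of the input, the latch is one at all times $t\ge1$. Apply Theorem~\ref{thm:sim} with $\nu=2$.
\end{proof}

The parallel schedule is essential here. The ZP decoder described in~\cite{mm} flips one bit at a time, and each flip reduces the number of unsatisfied checks. Starting from $K$ errors, it makes at most $\ell K$ flips, and it ends at zero or at a ZP-trapping set. On the graphs of Theorem~\ref{thm:example}, it therefore corrects every pattern of at most $\gamma n/(\ell+1)$ errors.

\begin{theorem}\label{thm:pspace}
The problem \textsc{Slope} is in PSPACE. Moreover, on admissible graphs:
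\begin{enumerate}
\item[(i)] For every constant $K\ge c$, distinguishing $\kappa_\infty(G)\le c$ from $\kappa_\infty(G)>K$ is PSPACE-hard under deterministic polynomial-time reductions, even if $G$ is $K$-clean.
\item[(ii)] For every constant $\epsilon\in(0,1)$, distinguishing $\kappa_\infty(G)\le c$ from $\kappa_\infty(G)>n^{1-\epsilon}$ is PSPACE-hard under randomized polynomial-time reductions, even if $G$ is $n^{1-\epsilon}$-clean.
\end{enumerate}
\end{theorem}
\begin{proof}
For membership, enumerate the patterns of weight at most $k$ and run the decoder on each for $2^n$ iterations. This uses polynomial space.

For hardness, take an instance $(y_0,f,\eta)$ of \textsc{Iterate} of size $\sigma$, and a width $W$ to be chosen below. We build a network with one input. Its nodes lie in layers indexed by $\mathbb{Z}/P\mathbb{Z}$, and every arc goes from one layer to the next.

\emph{The network.} A bit $y$ is carried by two \emph{rails} $y^0,y^1$ in the same layer. The value $a$ is represented by a one on $y^a$ and a zero on the other rail. XOR nodes with a single predecessor serve as copies and delays, which lets us keep the network layered and the out-degrees at most two.

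A NAND gate on bits $y,u$ uses the four AND nodes $y^a\wedge u^b$. Rail $0$ of its output is a copy of $y^1\wedge u^1$, and rail $1$ is the XOR of the other three.

The current word $y\in\{0,1\}^s$ is carried by $2s$ XOR nodes, the \emph{state rails}. From them we compute $f(y)$ and $\eta(y)$. We take the AND of each rail of $f(y)$ with rail $1$ of $\eta(y)$, and feed the result back to the corresponding state rail. The input lies in layer $0$, and feeds the state rails that represent $y_0$ through a tree of copies. We add delays so that one round takes exactly $P$ steps, where $P>2\lambda$. The network has $\nu\le\sigma^{O(1)}\lambda$ nodes.

\emph{The run.} In the run of the input, the state rails carry $y_0,f(y_0),f^2(y_0),\dots$ in successive rounds. This continues until a word with $\eta=0$ occurs, after which the network becomes all-zero. No XOR node ever has two predecessors equal to one. So the run is unchanged if XOR is replaced by OR.

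If the answer to \textsc{Iterate} is yes, the run never becomes all-zero. Then $\kappa_\infty(G)\le c$ by Theorem~\ref{thm:sim}(ii).

\emph{The envelope.} Suppose that the answer is no. Classify the pairs (node, time) by the time minus the layer of the node, modulo $P$. The update rule only relates pairs in the same class. In the $2\lambda$-envelope of the input, the input is one at the times $0,\dots,2\lambda$, and these fall in different classes because $P>2\lambda$.

The envelope is therefore the union of $2\lambda+1$ time-shifted copies of the run, which do not interact. So it eventually becomes, and stays, all-zero. The envelope of the empty set is always zero. By Theorem~\ref{thm:sim}(iii), $\kappa_\infty(G)>\delta W$.

\emph{The width.} In both cases $G$ is $\delta W$-clean. For (i), choose a constant $W$ with $\delta W\ge K$, and use the deterministic construction. For (ii), we have $n\le\sigma^{O(1)}W\log W$. Choosing $W$ to be a large enough polynomial in $\sigma$ gives $\delta W\ge n^{1-\epsilon}$, and we use the randomized construction.
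\end{proof}

In particular, unless $\mathrm{NP}=\mathrm{PSPACE}$, failure on $c$ errors cannot be characterized by the presence of any kind of configuration that is recognizable in polynomial time. The same gap appears in the error rate itself.

\begin{corollary}
For every constant $\epsilon\in(0,1)$, it is PSPACE-hard under randomized reductions to distinguish admissible graphs with $\FER_\infty(1/n)\ge n^{-c}/4$ from those with $\FER_\infty(1/n)\le2^{-n^{1-\epsilon}}$.
\end{corollary}
\begin{proof}
A fixed pattern of weight at most $c$ occurs with probability at least $n^{-c}(1-1/n)^n\ge n^{-c}/4$. For $K=\lfloor n^{1-\epsilon}\rfloor+1\ge4$, the probability of at least $K$ errors is at most $\binom nKn^{-K}\le1/K!\le2^{-K}$. Apply Theorem~\ref{thm:pspace}(ii).
\end{proof}

\paragraph{Message Passing:} For odd $\ell$, Theorems~\ref{thm:example} and~\ref{thm:pspace}, and Theorem~\ref{thm:fpt} below, also hold for the Gallager B decoder with the majority threshold on $(3\ell,r)$-regular graphs, provided that the girth requirement is dropped.

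To see this, repeat every check three times. This preserves the code and cleanness. In Gallager B, a variable sends the complement of its received bit along an edge exactly when at least $(3\ell+1)/2$ of its other $3\ell-1$ incoming messages disagree with that bit. It decides by the majority of all incoming messages. These messages now come in identical triples, so the majority has at least $(3\ell+3)/2$ members and the minority has at most $(3\ell-3)/2$. Every outgoing message therefore equals the majority. By induction, the decoder computes the sequence $\Phi^t(x)$.

\section{Fixed-Parameter Tractability}\label{sec:fpt}

The instances of Theorem~\ref{thm:pspace} can run for exponentially many iterations. We now limit the number of iterations and take the slope as the parameter. The threshold for tractability turns out to be logarithmic.

\begin{proposition}
The problem \textsc{Slope}$_T$ is solvable in time $2^{O(kT)}n^{O(1)}$. In particular, it is FPT when $T(n)=o(\log n)$.
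\end{proposition}
\begin{proof}
The bit $\Phi^T(x)_v$ depends only on the variables within distance $2T$ of $v$, and there are at most $(\ell r)^T$ of them. It suffices to try every $v$ and every pattern of weight at most $k$ on these variables. If $T=o(\log n)$, then the factor $2^{O(kT)}$ is at most $n$ once $n$ exceeds a bound that depends only on $k$.
\end{proof}

\begin{theorem}\label{thm:fpt}
There is a constant $C$ with the following property. For every computable function $f$, it is W[1]-hard, with parameter $k$, to distinguish admissible graphs with $\kappa_\infty(G)\le k$ from those with $\kappa_{\lceil C\log_2n\rceil}(G)>f(k)$. This holds even if $G$ is $f(k)$-clean.
\end{theorem}
\begin{proof}
We reduce from \textsc{GapSetCov} with parameter $k'$ and $F(k')=3f(ck')$. We may assume that every element lies in some set. Put $k=ck'$, and let $W$ be the least allowed width with $\delta W\ge f(k)$.

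Create one input for each set. Being a cover is an AND, over the elements, of an OR over the sets that contain the element. Compute this function by binary trees of copies, ORs and ANDs. Implement $a\vee b$ in two layers as $a\oplus b\oplus(a\wedge b)$. Add delays so that all paths from the inputs to the output have the same length $\Delta=O(\log\nu)$. Feed the output into a latch, and apply Theorem~\ref{thm:sim}. Since $W$ depends only on $k'$, the deterministic construction is an FPT reduction.

If $J$ is a cover of size at most $k'$, then in the run of $J$ the output is one at time $\Delta$ and at no other time. The latch stays at one from then on. Hence $\kappa_\infty(G)\le ck'=k$.

Suppose that there is no cover of size at most $3f(k)$. Let $x$ have weight at most $f(k)$, and let $J$ be the set given by Theorem~\ref{thm:sim}(iii). Then $J$ is not a cover.

With OR in place of XOR, the circuit is monotone and still computes the covering function. So in the envelope of $J$, each node of the circuit is at all times bounded by its value on the assignment $1_J$. In particular, the output and the latch are always zero. The envelope is therefore all-zero at time $2\lambda+\Delta+1$. The decoder corrects $x$ within $3\lambda+\Delta+1=O(\log n)$ iterations.
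\end{proof}

Since $\kappa_T$ is nondecreasing in $T$, Theorem~\ref{thm:fpt} applies to every iteration limit $T\ge C\log_2n$. Thus the FPT searches for small configurations in LDPC codes do not extend to the slope, even approximately, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\section{Conclusion}\label{sec:conc}

For parallel bit-flipping on regular codes of large column weight, the slope of the error-floor is not governed by the stopping and trapping sets of~\cite{mm}. It is FPT with $o(\log n)$ iterations, W[1]-hard to approximate with $C\log n$ iterations, and PSPACE-complete with unlimited iterations.

Our constant $\ell_0$ is very large, and the proofs say nothing about the column weights used in practice or about soft-decision decoders. The extension to Gallager B uses four-cycles. It also remains open whether the gap in Theorem~\ref{thm:pspace}(ii) can be made linear, and whether that reduction can be derandomized.

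\end{document}
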